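# Unknown Input Observers with Sampled Outputs – Optimal Accuracy and the Benefit of Random Sampling

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper determines, up to constant factors, how accurately the state of a linear system with bounded unknown inputs can be estimated from noisy output samples that are at least $\tau$ apart. The system is assumed to be strictly proper and strongly detectable, with an injective input matrix. Without noise, the optimal error has order $\tau^{\rho/e}$, where $\rho$ is a relative degree and $e$ an essential order. If the sampling instants may be random and the input is fixed in advance, the optimal expected error is given by the same formula with both integers increased by $1/2$. Random sampling is strictly better exactly when no constant combination of the outputs has a vector relative degree. Linear observers attain both rates. With direct feed-through, deterministic sampling may fail to give a vanishing error as $\tau\to0$, whereas random sampling always gives one. Finally, without a minimal spacing, the number of deterministic samples needed for an arbitrarily accurate estimate can be exponential in the system order.

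## 1 Introduction

A linear unknown input observer exists if and only if the system is strongly detectable and satisfies a rank condition [1]. When the rank condition fails, output derivatives have to be estimated. Tranninger, Niederwieser, Seeber and Horn [2], extending [3], treat both cases in the special coordinate basis (SCB) [4,5]. In that basis the unknown inputs drive integrator chains of lengths $q_1\ge\dots\ge q_m$. Their observer cancels the output injections between the chains and uses one differentiator per chain, which keeps the number of derivatives minimal.

The cancellation requires the outputs at all times. If they are sampled, a short chain can oscillate unseen between the samples and disturb a long one. This raises the question of what the output injections cost under sampling, and whether the choice of sampling instants can reduce that cost.

For one chain of length $q$, with sampling period $\tau$ and noise bound $N$, Levant's differentiator has an error of order $\max\{\tau,N^{1/q}\}$ [6]. Optimal constants are known for sampled first order differentiation [7,8], and for arbitrary order with continuous measurements [9]. Accuracies of Levant's type have also been derived for sliding mode observers [10] and for multivariable control loops [11]. Infinite zeros of different orders are known to complicate the theory of sampling zeros [12], which concerns piecewise constant inputs. The optimal accuracy for general multivariable systems does not appear to be known.

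This paper determines that accuracy for strictly proper, strongly detectable systems, under both deterministic and randomized sampling. The lower bounds cover nonlinear estimators and sampling instants chosen from past data. It turns out that the chain lengths do not determine the answer. In a fourth order example, one output injection changes the optimal error from $\tau$ to $\tau^{1/2}$, and a random clock improves it to $\tau^{3/5}$.

Several tools are classical. Essential orders come from decoupling theory [13]. Random sampling is a known remedy for aliasing [14], and randomization gains half an order in numerical integration, as shown by Bakhvalov (see [15]). The observer combines an inter-sample prediction, cf. [16], with the usual tuning of a high-gain filter [17]. The lower bounds use the exchange argument of valuated matroids [18] and Le Cam's method [19].

Section 2 states the problem, and Section 3 collects structural notions. The main result is given in Section 4 and proved in Sections 5 and 6. Section 7 treats direct feed-through and sampling without a minimal spacing. Sections 8 and 9 contain examples and a discussion.

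**Notation:** The maximum norm and its induced norm are denoted by $|\cdot|$. The relation $a\lesssim b$ means $a\le cb$ with a constant depending only on the system, and $a\asymp b$ means $a\lesssim b\lesssim a$. The degree of a rational function is its numerator degree minus its denominator degree, with $\deg 0=-\infty$. The degree of a vector is the largest degree of its entries. Moreover, $\partial=\mathrm d/\mathrm dt$ and $\chi(s)=\det(sI-A)$. A rational matrix, proper or not, is called stable if all its finite poles have negative real part.

## 2 Problem Statement

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and transfer matrix $G(s)=C(sI-A)^{-1}B+D$. The unknown input is continuous and satisfies $|u(t)|\le1$. Other nondegenerate component-wise bounds reduce to this case by a shift and a scaling. The following is assumed throughout.

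**Assumption 1.** It holds that $\operatorname{rank}B=m\ge1$. Moreover, (1) is strongly detectable, i.e.,
$$P(s)=\begin{bmatrix}sI-A&-B\\ C&D\end{bmatrix}$$
has full column rank for $\operatorname{Re}s\ge0$.

The system is strongly observable if this rank is full for all $s\in\mathbb C$.

The available data are the samples $y(t_k)+\eta(t_k)$, where the noise $\eta$ is a Borel function with $|\eta(t)|\le N$, and
$$t_{k+1}-t_k\ge\tau.\tag{2}$$
The competing estimation schemes are specified in

**Definition 1.** A *deterministic scheme* chooses each instant $t_k\ge0$, subject to (2), as a measurable function of the earlier samples. It computes $\hat x(t)$ as a measurable function of the samples taken up to time $t$. In a *randomized scheme*, both choices may also depend on a random seed. The *error* of a scheme is
$$\sup_{r>0}\ \limsup_{t\to\infty}\ \sup_{|x(0)|\le r,\;u,\;\eta}\mathbb E\,|x(t)-\hat x(t)|,$$
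where $x(0)$, $u$ and $\eta$ do not depend on the seed. The infimum of this error is denoted by $E_0(\tau,N)$ for deterministic schemes and by $E_{1/2}(\tau,N)$ for randomized schemes.

The goal is to find the order of $E_\gamma$, $\gamma\in\{0,\tfrac12\}$. From now on, $\tau>0$ and $N\ge0$ are smaller than a constant that depends on the system.

## 3 Preliminaries

### 3.1 Relative Degrees and Essential Orders

A constant matrix $T\in\mathbb R^{m\times p}$ with rows $T_j$ is called *admissible* if $TG(s)$ is invertible. Such matrices exist, because $G$ has full column rank by Assumption 1. Define
$$\rho_j(T)=-\deg (T_jG),\qquad e_j(T)=\deg\big(\text{column }j\text{ of }(TG)^{-1}\big).$$
These are the relative degree and the essential order [13] of the $j$th output of $TG$. They satisfy
$$0\le\rho_j\le e_j\le n,$$
and $\rho_j\ge1$ if $D=0$. The middle inequality holds because row $j$ of $TG$ times column $j$ of its inverse equals one. The last one holds because $\chi\det(TG)$ is a nonzero polynomial and the adjugate of $TG$ is proper.

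The matrix $TG$ has a *vector relative degree* if $\operatorname{diag}(s^{\rho_j})TG$ has an invertible limit as $s\to\infty$. This means that its inverse is proper, which is equivalent to $e_j=\rho_j$ for all $j$.

For a nonzero row $G_j$ of $G$, write $G_j=g_js^{-\rho_j}+O(s^{-\rho_j-1})$ with $g_j\neq0$. An output basis is called *adapted* if the rows $g_j$ belonging to outputs of equal relative degree are linearly independent. If they are dependent, one output can be replaced by a combination with a larger, possibly infinite, relative degree. Since finite relative degrees are at most $n$, finitely many such steps yield an adapted basis.

### 3.2 The Special Coordinate Basis

Let $D=0$. By [5, Theorem 5.4.1], see also [2], there are state, input and output transformations after which subsystem (d) of (1) reads
$$\dot x_{i,k}=x_{i,k+1}+H_{i,k}\,y_{\rm d}\quad(k<q_i),\qquad \dot x_{i,q_i}=F_ix+u_{{\rm d},i},\qquad y_{{\rm d},i}=x_{i,1},\tag{3}$$
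for $i=1,\dots,m$, with constant rows $H_{i,k}$ and $F_i$. The integers $q_1\ge\dots\ge q_m$ are the orders of the infinite zeros. The remaining subsystems (a) and (b) together form a linear system driven by $y_{\rm d}$ alone.

If (1) is strongly observable, subsystem (a) is absent and (b) consists of further chains. Every state variable then belongs to a chain in which $x_{i,1}$ is an output and, for all but the last variable, $\dot x_{i,k}-x_{i,k+1}$ is a linear function of $y$.

## 4 The Optimal Accuracy

The main result is stated in

**Theorem 1.** *Let Assumption 1 hold and $D=0$. Then, for $\gamma\in\{0,\frac12\}$,*
$$E_\gamma(\tau,N)\asymp h_\gamma:=\min_{T\ \rm admissible}\ \max_{1\le j\le m}\ \max\Big\{\tau^{\frac{\rho_j(T)+\gamma}{e_j(T)+\gamma}},\ N^{\frac1{e_j(T)}}\Big\}.\tag{4}$$
*The same holds if $T$ ranges only over admissible selections of $m$ outputs in a fixed adapted basis. The order (4) is attained by a linear observer. It uses periodic sampling for $\gamma=0$, and independent gaps distributed uniformly on $[\tau,2\tau]$ for $\gamma=\frac12$.*

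In particular,
$$E_\gamma(\tau,0)\asymp\tau^{\theta_\gamma},\qquad \theta_\gamma=\max_T\ \min_j\ \frac{\rho_j(T)+\gamma}{e_j(T)+\gamma}.\tag{5}$$
The relation between these exponents and the SCB is summarized in

**Theorem 2.** *Let Assumption 1 hold and $D=0$.*

*i) If some $TG$ has a vector relative degree, then $\theta_0=\theta_{1/2}=1$. Otherwise $\theta_0<\theta_{1/2}<1$.*

*ii) If $q_1-q_m\le1$, then $\theta_0=\theta_{1/2}=1$.*

*iii) If $q_1-q_m\ge2$, then*
$$\theta_\gamma\ge\frac{q_m+\gamma}{q_1-1+\gamma}.$$
*For every such list of orders there are two strongly observable systems, differing in one output injection coefficient, of which one attains this bound and the other has $\theta_\gamma=1$.*

*Proof.* Item i) follows from Section 3.1, because $(\rho+\gamma)/(e+\gamma)$ is less than one and strictly increasing in $\gamma$ when $\rho<e$.

For the other items, choose $Ty=y_{\rm d}$. With zero initial state, (3) gives
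$$x_{i,k}=s^{k-1}y_{{\rm d},i}-\sum_{l=1}^{k-1}s^{k-1-l}H_{i,l}\,y_{\rm d}.\tag{6}$$
The states of (a) and (b) are strictly proper functions of $y_{\rm d}$. Hence $u_{{\rm d},i}=sx_{i,q_i}-F_ix$ shows that $T$ is admissible and that
$$e_j\le\max\{q_j,\ q_1-1\}.$$
Now solve (6) with $k=q_i$ for its leading term $y_{{\rm d},i}$. Since $x$ is a strictly proper function of $u$, one obtains $\rho_i\ge\min\{q_i,\,1+\min_j\rho_j\}$. Applied to a minimizing index, this gives $\min_j\rho_j\ge q_m$. Therefore
$$\rho_j\ge\min\{q_j,\ q_m+1\}.$$
In case ii), these bounds yield $\rho_j\ge q_j\ge e_j$. In case iii), an index with $q_j<q_1$ has $\rho_j\ge q_m$ and $e_j\le q_1-1$. An index with $q_j=q_1$ has $\rho_j\ge q_m+1$ and $e_j\le q_1$. Both satisfy the claimed bound.

Uncoupled chains have $\theta_\gamma=1$. Replacing their first equation by $\dot x_{1,1}=x_{1,2}+y_m$ gives
$$y_1=s^{-q_1}u_1+s^{-q_m-1}u_m,\qquad u_1=s^{q_1}y_1-s^{q_1-1}y_m.$$
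This square system has an adapted output basis, so $T=I$ is optimal by Theorem 1. It has $(\rho_1,e_1)=(q_m+1,q_1)$, $(\rho_m,e_m)=(q_m,q_1-1)$, and $\rho_j=e_j$ otherwise. Thus the bound is attained. ∎

**Remark 1.** Every rational number in $(0,1]$ occurs as $\theta_0$. For order $n\ge3$, the smallest possible exponents are $\theta_0=1/(n-2)$ and $\theta_{1/2}=3/(2n-3)$.

## 5 Observer Design

This section proves the upper bound in Theorem 1. The observer consists of a hold device and a stable filter. An admissible $T$ is fixed, and all gaps $t_{k+1}-t_k$ lie in $[\tau,2\tau]$. Since only finitely many lists $(\rho_j,e_j)$ occur, constants may depend on $T$. The two lemmas allow $D\ne0$.

### 5.1 The Hold Device

For $t\ge t_*:=2n\tau$, let $t-\sigma_1,\dots,t-\sigma_n$ be the $n$ most recent sampling instants. Define
$$(\mathcal Hf)(t)=\sum_{i=1}^na_i\,f(t-\sigma_i),$$
with scalar weights such that $\mathcal Hf=f$ whenever $\chi(\partial)f=0$.

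**Lemma 1.** *The weights exist, depend only on $\sigma_1,\dots,\sigma_n$, and satisfy $|a_i|\lesssim1$. Along every trajectory with $|u|\le1$,*
$$|x-\mathcal Hx|\lesssim\tau,\qquad |T_j(y-\mathcal Hy)|\lesssim\tau^{\rho_j}.$$

*Proof.* Let $f_0,\dots,f_{n-1}$ solve $\chi(\partial)f=0$ with $f_l^{(k)}(0)=\delta_{lk}$ for $k<n$. The weights are determined by
$$\sum_ia_i\,\tau^{-l}f_l(-\sigma_i)=\delta_{l0},\qquad l=0,\dots,n-1.$$
Here $\tau^{-l}f_l(-\sigma_i)=(-\sigma_i/\tau)^l/l!+O(\tau)$. The nodes $\sigma_i/\tau$ lie in $[0,2n]$ and are at least one apart. This perturbed Vandermonde system therefore has a uniformly bounded inverse.

The entries of $e^{At}$ solve $\chi(\partial)f=0$, so $\sum_ia_ie^{-A\sigma_i}=I$. Variation of constants gives
$$(x-\mathcal Hx)(t)=\sum_ia_i\int_0^{\sigma_i}e^{A(r-\sigma_i)}Bu(t-r)\,\mathrm dr,$$
which proves the first bound. If $\rho_j\ge1$, then $T_jD=0$ and $T_jCe^{Ar}B=O(|r|^{\rho_j-1})$, which proves the second. If $\rho_j=0$, the second bound follows from the first and $|u-\mathcal Hu|\lesssim1$. ∎

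### 5.2 The Filter

The inverse of $TG$ may be unstable. This is repaired by means of the remaining outputs in

**Lemma 2.** *There are stable rational matrices $M$, $L$ with $[M\ \ L]P=[I\ \ 0]$ and*
$$L(s)=R(s)+\sum_{j=1}^mQ_j(s)T_j,$$
*where $R$ is stable and strictly proper, and $Q_j$ is a polynomial column of degree at most $e_j-1$.*

*Proof.* By Assumption 1 and the Smith form, $P$ has a stable left inverse. Let $[M_0\ \ L_0]$ be its first $n$ rows. A second, possibly unstable, solution of $[M\ \ L]P=[I\ \ 0]$ is
$$L_1=(sI-A)^{-1}B(TG)^{-1}T,\qquad M_1=(I-L_1C)(sI-A)^{-1}.$$
The polynomial part of $L_1$ has the required form. Let $d(s)$ be a monic common denominator of $M_1$ and $L_1$, and set
$$\psi=\Big(1-\frac{d(s)}{(s+1)^{\deg d}}\Big)^l,\qquad [M\ \ L]=\psi\,[M_0\ \ L_0]+(1-\psi)[M_1\ \ L_1].$$
This solution is stable, because $1-\psi$ is $d$ times a stable function. Since $\deg\psi\le-l$, the difference $L-L_1$ is strictly proper for large $l$. ∎

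For a tuning parameter $h\in[\tau,1]$, polynomial division gives
$$(1+z)^{2n}=\pi_h(z)\det(zI-hA)+r_h(z),\qquad\deg r_h<n.$$
The coefficients of $\pi_h$ and $r_h$ are bounded uniformly in $h$. Put $\phi_h(s)=r_h(hs)/(1+hs)^{2n}$. The proposed observer is the stable, strictly proper filter
$$\hat x=\phi_hL\,\big[\mathcal H(y+\eta)\big],\tag{7}$$
started at $t_*$ with zero state.

Suppose first that the filter is driven by $y$ itself. With Laplace transforms taken from $t_*$, Lemma 2 gives $LY=X-Mx(t_*)$, and hence
$$X-\phi_hLY=W_hBU+(W_h+\phi_hM)\,x(t_*),\tag{8}$$
where
$$W_h=(1-\phi_h)(sI-A)^{-1}=h\,\frac{\pi_h(z)\operatorname{adj}(zI-hA)}{(1+z)^{2n}},\qquad z=hs.$$
The matrix $W_h+\phi_hM$ is stable. It is also strictly proper, since it equals $(I-\phi_hLC)(sI-A)^{-1}$. The last term of (8) thus decays exponentially, uniformly for bounded initial states, and is omitted below.

Substituting $z=hs$ preserves the $L_1$ norm of an impulse response and multiplies its squared $L_2$ norm by $1/h$. Therefore
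$$|x-\phi_hL[y]|\lesssim h\sup|u|.\tag{9}$$
Let $k_0$ and $k_j$ be the impulse responses of $\phi_hR$ and $\phi_hQ_j$. The same scaling, together with Young's inequality for $k_0$, gives
$$\|k_0\|_1+\|k_0\|_2\lesssim1,\qquad\|k_j\|_1\lesssim h^{1-e_j},\qquad\|k_j\|_2^2\lesssim h^{1-2e_j}.\tag{10}$$

### 5.3 Periodic Sampling

Let $D=0$, $t_k=k\tau$ and $h=h_0$, and let $T$ attain the minimum in (4). By Lemma 1, (9) and (10), the error of (7) is at most a constant times
$$h+\tau+N+\sum_j(\tau^{\rho_j}+N)\,h^{1-e_j}.$$
Since $\tau^{\rho_j}\le h^{e_j}$ and $N\le h^{e_j}$, it follows that $E_0\lesssim h_0$.

### 5.4 Random Sampling

Let $D=0$ and $h=h_{1/2}$, with a minimizing $T$. The sampling instants are the nonnegative points of a stationary renewal process with gaps uniform on $[\tau,2\tau]$.

The key observation is that the hold is time-invariant on average. By stationarity, there is a scalar signed measure $\mu$ on $[0,2n\tau]$, with total variation $\lesssim1$, such that
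$$\bar f(t):=\mathbb E(\mathcal Hf)(t)=\int f(t-\sigma)\,\mu(\mathrm d\sigma),\qquad t\ge t_*.$$
Consequently, $(\bar x,\bar u,\bar y)$ is itself a trajectory of (1). It satisfies $|\bar u|\lesssim1$ and, by Lemma 1, $|x-\bar x|\lesssim\tau$. Applying (9) to this trajectory gives
$$|x-\phi_hL[\bar y]|\lesssim h.$$
The noise contributes $O(h)$, as in Section 5.3.

It remains to bound the response to $v=\mathcal Hy-\bar y$. This signal has mean zero, and Lemma 1 gives $|v|\lesssim\tau$ and $|T_jv|\lesssim\tau^{\rho_j}$. Its correlation is controlled by the following standard fact, which is proved in the Appendix.

**Lemma 3.** *Let $Z$ and $Z'$ be bounded by one and determined by the sampling instants in $[t-2n\tau,t]$ and $[t'-2n\tau,t']$, respectively. Then $|\operatorname{cov}(Z,Z')|\lesssim e^{-c|t-t'|/\tau}$ for an absolute constant $c>0$.*

Together with (10), this yields
$$\mathbb E|k_j*T_jv|^2\lesssim\tau^{2\rho_j}\iint|k_j(a)|\,|k_j(b)|\,e^{-c|a-b|/\tau}\,\mathrm da\,\mathrm db\lesssim\tau^{2\rho_j+1}h^{1-2e_j}\le h^2.\tag{11}$$
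Finally, $|k_0*v|\lesssim\tau$. Hence $E_{1/2}\lesssim h_{1/2}$.

## 6 Lower Bounds

The idea is to move the state slowly and to hide the resulting output behind fast pulses. An adapted output basis is used. Outputs with $G_j=0$ vanish along all trajectories constructed here and are dropped. Set $\Lambda=\operatorname{diag}(\tau^{\rho_1},\dots,\tau^{\rho_p})$.

### 6.1 Fast and Slow Pulses

This subsection allows $D\neq0$. Every smooth, compactly supported $w$ generates the trajectory
$$u=\chi(\partial)w,\qquad x=\operatorname{adj}(\partial I-A)Bw,\qquad y=(\chi G)(\partial)w.\tag{12}$$

**Lemma 4.** *It holds that $E_\gamma(\tau,N)\gtrsim\tau$.*

*Proof.* Insert $w(t)=\tau^n\varphi(t/\tau)w_0$ into (12), where $\varphi$ is supported in $(-\frac14,\frac14)$ and equals $t^{n-1}$ near zero. For a small fixed $w_0\ne0$, this pulse has $|u|\le1$ and $|x(0)|\gtrsim\tau$.

Run a scheme on zero data. The open intervals of radius $\tau/4$ around $t$ and $t+\tau/2$ together contain at most one sampling instant. One of them therefore contains none with probability at least $1/2$. On that event, the pulse centered in this interval and its negative give the same estimate. One of the two has expected error $\gtrsim\tau$ at the center. ∎

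**Lemma 5** (fast pulses). *There are an integer $\ell$, independent of $\tau$, and a smooth matrix trajectory $(X_\tau,U_\tau,Y_\tau)$ with $p$ columns, supported in $(-\tau/2,\tau/2)$, such that $|U_\tau|\lesssim1$, $|X_\tau|\lesssim\tau$, and*
$$|Y_\tau(t)^{-1}\Lambda|\le2\qquad\text{for }|t|\le\tau/\ell.$$

*Proof.* Insert $w(t)=\tau^n\Psi(t/\tau)$ into (12), where $\Psi$ is a smooth $m\times p$ matrix supported in $(-\frac12,\frac12)$. The first two bounds are immediate. Row $j$ of $\Lambda^{-1}Y_\tau(t)$ equals
$$g_j\Psi^{(n-\rho_j)}(t/\tau)+O(\tau).$$
Since the basis is adapted, the derivatives of $\Psi$ at zero can be chosen such that $g_j\Psi^{(n-\rho_j)}(0)$ is the $j$th unit row for every $j$. Then $|\Lambda^{-1}Y_\tau(t)-I|\le\frac12$ when $\tau$ and $|t|/\tau$ are small. ∎

For a set $J$ of $m$ outputs, let $G_J$ be the corresponding submatrix of $G$. Call $J$ admissible if $G_J$ is invertible, and denote its essential orders by $e_j(J)$, $j\in J$.

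**Lemma 6** (slow pulse). *Let $0<h\le1$ and $\varepsilon_1,\dots,\varepsilon_p>0$. Suppose that every admissible $J$ contains an index $j$ with $h^{e_j(J)}\le\varepsilon_j$. Then there is a smooth trajectory supported in $(-h,h)$ with*
$$|u|\lesssim1,\qquad|x|\lesssim h,\qquad|x(0)|\gtrsim h,\qquad|y_k|\lesssim\varepsilon_k\quad(k=1,\dots,p).$$

*Proof.* Choose an admissible $J$ that maximizes $h^{-\deg\det G_J}/\prod_{k\in J}\varepsilon_k$. Let $j\in J$ be as in the hypothesis, and let $V(s)$ be the corresponding column of $G_J^{-1}$. Then $G_jV=1$, and $G_kV=0$ for the other $k\in J$. For $k\notin J$, Cramer's rule gives $G_kV=\pm\det G_{J'}/\det G_J$, where $J'$ is $J$ with $j$ replaced by $k$. Maximality of $J$ therefore implies
$$h^{-\deg(G_kV)}\le\varepsilon_k/\varepsilon_j\qquad\text{for all }k.\tag{13}$$

Choose a nonzero scalar polynomial $b$ such that $U=bV$ and $X=(sI-A)^{-1}BU$ are polynomial. Let $d=\deg U=\deg b+e_j(J)$. Since $B$ is injective, $\deg X=d-1$. Put
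$$u=U(\partial)w,\qquad x=X(\partial)w,\qquad w(t)=h^d\varphi(t/h),$$
where $\varphi$ is smooth, supported in $(-1,1)$, and equal to $t^{d-1}$ near zero. The bounds on $u$ and $x$ follow directly. By (13),
$$|y_k|\lesssim h^{d-\deg(bG_kV)}\le h^{e_j(J)}\varepsilon_k/\varepsilon_j\le\varepsilon_k.$$
The constants are uniform because there are only finitely many pairs $(J,j)$. ∎

### 6.2 Deterministic Schemes

Let $D=0$, and let $h$ be the minimum in (4) restricted to admissible sets $J$. Then $h\ge h_\gamma$. Proving $E_\gamma\gtrsim h$ thus completes both versions of Theorem 1. By Lemma 4, it may be assumed that $h/\tau$ exceeds any fixed constant.

By the definition of $h$, Lemma 6 applies with
$$\varepsilon_j=\max\{N,\ \tau^{\rho_j}(\tau/h)^\gamma\}.$$
Center the resulting slow pulse $(x^{\rm s},u^{\rm s},y^{\rm s})$ at an arbitrary time $t\ge3$. Assigning each output component to the larger term in $\varepsilon_j$ gives
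$$y^{\rm s}=(\tau/h)^\gamma\Lambda\beta+\eta^{\rm s},\qquad|\beta|\lesssim1,\quad|\eta^{\rm s}|\lesssim N,\tag{14}$$
where $\beta$ and $\eta^{\rm s}$ vanish outside $(t-h,t+h)$.

Now let $\gamma=0$, and let $t_k$ be the instants that a given scheme chooses on zero data. Add to the slow pulse, for each $k$, the fast pulse centered at $t_k$ multiplied by the bounded vector $-Y_\tau(0)^{-1}\Lambda\beta(t_k)$. These fast pulses have disjoint supports. With the noise $-\eta^{\rm s}$, all samples vanish, so the scheme indeed chooses the instants $t_k$.

The fast pulses change $x(t)$ only by $O(\tau)$, and hence $|x(t)|\gtrsim h$. After multiplication by a small constant, the input and the noise satisfy their bounds. This trajectory and its negative give the same estimate. Therefore $E_0\gtrsim h$.

### 6.3 Randomized Schemes

Let $\gamma=\frac12$. The sampling instants are now unknown in advance, so fast pulses with random amplitudes are placed on a fine grid.

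Fix a smooth $f\ge0$ supported in $(-1,1)^p$ with $\int f^2=1$. Let $\zeta_i$ be independent vectors with density $f^2$, one for each grid point $s_i=i\tau/\ell$ with $|s_i-t|\le h+\tau$. For an independent, uniformly chosen sign, consider the trajectory and noise
$$x=\delta\Big(\pm x^{\rm s}+\sum_iX_\tau(\cdot-s_i)\,\zeta_i\Big),\qquad\eta=\mp\delta\eta^{\rm s}.$$
At most $\ell$ fast pulses overlap at any time. The input and the noise thus satisfy their bounds for a small constant $\delta>0$. Moreover, $x(t)=\pm\delta x^{\rm s}(t)+O(\delta\tau)$.

Fix the seed of the scheme, and let $\mathbb P_\pm$ be the laws of the data up to time $t$ under the two signs. They are compared through the Hellinger affinity $\int\sqrt{\mathrm d\mathbb P_+\mathrm d\mathbb P_-}$. The data up to time $t-h$ have the same law under both signs.

Consider a sample at $t_k\in(t-h,t]$, conditionally on all earlier samples. By (2), each interval $(s_i-\tau/2,s_i+\tau/2)$ contains at most one sampling instant. The amplitudes entering this sample have therefore entered no earlier one, and they are still independent with density $f^2$. Let $s_i$ be a grid point nearest to $t_k$. By (14), the sign affects the sample only by replacing $\zeta_i$ with $\zeta_i\pm b$, where
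$$b=(\tau/h)^{1/2}\,Y_\tau(t_k-s_i)^{-1}\Lambda\beta(t_k),\qquad|b|^2\lesssim\tau/h.$$
The two shifted densities have affinity
$$\int f(\zeta-b)f(\zeta+b)\,\mathrm d\zeta=1-\tfrac12\|f(\cdot-b)-f(\cdot+b)\|_2^2\ \ge\ 1-c_1\tau/h$$
for a constant $c_1$. Affinity does not decrease when the same random map is applied to both laws. The bound thus holds for the conditional laws of the sample as well.

At most $h/\tau+1$ samples lie in $(t-h,t]$. Integrating them out in reverse order gives
$$\int\sqrt{\mathrm d\mathbb P_+\mathrm d\mathbb P_-}\ \ge\ (1-c_1\tau/h)^{h/\tau+1}\gtrsim1.$$
Le Cam's inequality [19, Chapter 2] states that
$$\int\min(\mathrm d\mathbb P_+,\mathrm d\mathbb P_-)\ge\frac12\Big(\int\sqrt{\mathrm d\mathbb P_+\mathrm d\mathbb P_-}\Big)^2.$$
Every decision on the sign is therefore wrong with probability $\gtrsim1$.

Apply this to the decision that picks the point among $\pm\delta x^{\rm s}(t)$ nearer to $\hat x(t)$. A wrong decision implies $|x(t)-\hat x(t)|\gtrsim h$. The mean error is thus $\gtrsim h$ for every seed. By Fubini's theorem, some fixed choice of the sign and the amplitudes has expected error $\gtrsim h$. This completes the proof of Theorem 1. ∎

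## 7 Extensions

### 7.1 Systems with Direct Feed-Through

Let $D\neq0$, and let $K$ have full row rank with $\ker K=\operatorname{im}D$. Denote the system $(A,B,KC,0)$ by $\Sigma'$. The exponent $\theta_{1/2}$ of (1) is still defined by (5), and it is at least $1/(2n+1)$.

**Theorem 3.** *Let Assumption 1 hold.*

*i) If $\Sigma'$ is strongly detectable, then $E_0(\tau,0)\asymp\tau^{\theta_0(\Sigma')}$. Otherwise $E_0(\tau,0)\gtrsim1$.*

*ii) In either case, $\tau^{\theta_{1/2}}\lesssim E_{1/2}(\tau,0)\lesssim\tau^{\min\{\theta_{1/2},\,1/2\}}$.*

*Proof.* The upper bound in i) follows by using only $Ky$. For the lower bounds, let $t_k$ be the instants chosen on zero data. Suppose that a trajectory satisfies $|x|+|u|\lesssim1$ on $[0,t]$ and $KCx(t_k)=0$ for $t_k\le t$. Then $y(t_k)=Du_k$ with $|u_k|\lesssim1$. Add the pulses (12) generated by
$$w=-\tau^n\varphi\big((\cdot-t_k)/\tau\big)\,u_k,$$
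where $\varphi$ is supported in $(-\frac12,\frac12)$ and $\varphi(\sigma)=\sigma^n/n!$ near zero. At $t_k$, such a pulse has zero state and input $-u_k$. All samples now vanish, and $x(t)$ has changed by $O(\tau)$.

If $\Sigma'$ is strongly detectable, Lemma 4 and the trajectory of Section 6.2 for $\Sigma'$ give the claim. Otherwise, $(\lambda I-A)x_0=Bu_0$ and $KCx_0=0$ hold for some $\operatorname{Re}\lambda\ge0$ and $(x_0,u_0)\ne0$. Since $B$ is injective, one may assume $\operatorname{Re}x_0\ne0$. The trajectory $x(\sigma)=\operatorname{Re}(e^{\lambda(\sigma-t)}x_0)$, $\sigma\le t$, then gives an error $\gtrsim1$.

For ii), Sections 5.4 and 6.3 apply with $N=0$, omitting the terms $N^{1/e_j}$. The only change is that $|v|\lesssim1$ replaces $|v|\lesssim\tau$. The calculation in (11) then gives $\mathbb E|k_0*v|^2\lesssim\tau$. ∎

### 7.2 Sampling without a Minimal Spacing

If (2) is dropped, an isolated chain of length $q$ can be estimated arbitrarily well from $q$ close, noise-free samples by finite differences. The cost of output injections in this setting is given in

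**Theorem 4.** *Let $D=0$ and $N=0$.*

*i) Let (1) be strongly observable, and let $q$ be the length of the longest chain in subsystems (b) and (d). For every $\varepsilon>0$, a linear function of at most $2^{q-1}$ samples in $[-\varepsilon,0]$ approximates $x(0)$ within $\varepsilon$ along all trajectories with $|u|\le1$.*

*ii) For every $q\ge2$ there are such a system, of order $2q-1$, and a constant $c>0$, such that every deterministic estimate of $x(0)$ from fewer than $2^{q-1}$ samples in $[-1,0]$ has worst-case error at least $c$.*

*Proof.* i) It is shown by induction that, for every $\varepsilon>0$, at most $2^{k-1}$ samples in $[-\varepsilon,0]$ determine the first $k$ variables of all chains linearly within $\varepsilon(1+|x(0)|)$. For $k=1$, sample at zero.

For the induction step, use the estimate of level $k$ with parameter $\delta^2$ at the times $0$ and $-\delta$. The difference quotient of $x_{i,k}$ is the mean of $x_{i,k+1}$ plus an output injection over $[-\delta,0]$. Subtracting the estimated injection at zero gives $x_{i,k+1}(0)$ within $O(\delta)(1+|x(0)|)$, from twice as many samples.

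By linearity, the final estimate has the form $\Theta x(0)+r(u)$ with $|\Theta-I|\le\varepsilon$ and $|r(u)|\le\varepsilon$. For $\varepsilon\le\frac12$, multiplication by $\Theta^{-1}$ gives an error of at most $2\varepsilon$.

ii) Consider the strongly observable system
$$\dot x_k=x_{k+1}+w_k,\quad\dot w_k=u_k\quad(k<q),\qquad\dot x_q=u_q,\qquad y=(x_1,w_1,\dots,w_{q-1}).$$
Let $S_1$ be the set of instants used on zero data, so that $\#S_1<2^{q-1}$. Constants below depend only on $q$.

Given $S_k$, order the gaps between its consecutive points by length, breaking ties by position. Call a gap *minimal* if it precedes all adjacent gaps in this order. Let $S_{k+1}$ consist of the left endpoints of the minimal gaps. Minimal gaps share no endpoints. Hence $\#S_{k+1}\le\#S_k/2$, and $S_q$ is empty.

From a gap $\Gamma$ of $S_k$, a minimal gap is reached through adjacent gaps that are no longer than $\Gamma$. Every point of $\Gamma$ is therefore within distance $O(|\Gamma|)$ of $S_{k+1}$.

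Functions $x_k$ on $[-1,0]$ that vanish on $S_k$ and satisfy $|x_k|+|\dot x_k|\lesssim1$ are now constructed backwards, starting from $x_q\equiv1$. Given $x_{k+1}$, the distance bound implies
$$\Big|\int_\Gamma x_{k+1}\,\mathrm dt\Big|\lesssim|\Gamma|^2$$
for each gap $\Gamma$ of $S_k$. This gap contains an open interval of length $\gtrsim|\Gamma|$ that is free of $S_1$. On that interval, let $w_k$ be a smooth bump with integral $-\int_\Gamma x_{k+1}\,\mathrm dt$ and slope $\lesssim1$. Set $w_k=0$ outside these intervals. A suitable primitive $x_k$ of $x_{k+1}+w_k$ then has the required properties.

The resulting trajectory has $y=0$ on $S_1$, $|u|\lesssim1$ and $x_q\equiv1$. Scaling it and comparing it with its negative proves the claim. ∎

## 8 Example

Consider the system
$$\dot x_1=x_2+x_4,\quad\dot x_2=x_3,\quad\dot x_3=u_1,\quad\dot x_4=u_2,\qquad y=(x_1,x_4).\tag{15}$$
It is in the SCB with $(q_1,q_2)=(3,1)$, and its output basis is adapted. From $u_1=s^3y_1-s^2y_2$ and $u_2=sy_2$, one finds $(\rho_1,e_1)=(2,3)$ and $(\rho_2,e_2)=(1,2)$. Theorem 1 gives
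$$E_0\asymp\max\{\tau^{1/2},N^{1/3}\},\qquad E_{1/2}\asymp\max\{\tau^{3/5},N^{1/3}\}.$$
Without the injection of $x_4$ into the first equation, both errors would have order $\max\{\tau,N^{1/3}\}$. With continuous noise-free measurements, the observer of [2] has the same error dynamics for the two systems.

For periodic sampling, a hidden trajectory can be written down. Take $x_1(0)=0$ and $x_2=\tau\sin(t/\sqrt\tau)$. On each sampling interval, put $x_4=-2a\sin^2(\pi t/\tau)$, where $a$ is the mean of $x_2$ on that interval. All samples vanish and $|u|\le2\pi$, while $x_3$ has amplitude $\sqrt\tau$.

Next, append $\dot x_5=x_6$, $\dot x_6=x_2$ and the output $y_3=x_5$. The infinite zero orders remain $(3,1)$. Both selections containing $y_3$ have a vector relative degree, so that
$$E_0\asymp\min\big\{\max\{\tau^{1/2},N^{1/3}\},\ \max\{\tau,N^{1/4}\}\big\}.$$
For $N\ll\tau^2$, the best choice in (4) thus uses more derivatives than the minimal number.

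Finally, consider $\dot x_1=x_2+u_2$, $\dot x_2=u_1$, $y=(x_1,u_2)$. This system is strongly observable, but $\Sigma'$ is not strongly detectable. Here $(\rho_1,e_1)=(1,2)$ and $(\rho_2,e_2)=(0,1)$, so $\theta_{1/2}=1/3$. By Theorem 3, the deterministic error stays bounded away from zero, whereas random sampling achieves the optimal order $\tau^{1/3}$.

## 9 Discussion and Outlook

For strictly proper systems satisfying Assumption 1, the optimal sampled-data accuracy is governed by relative degrees and essential orders. An error of order $\tau$ is possible exactly when some constant combination of the outputs has a vector relative degree. In every other case, a random clock improves the noise-free exponent. This gain concerns the expected error and requires that the unknown input does not react to the clock.

With direct feed-through, Theorem 3 determines the randomized exponent only when $\theta_{1/2}\le1/2$. The observer (7) is also tuned to $\tau$ and $N$, and its order has not been minimized. Whether a sliding mode observer of order $n$ attains the randomized rate without such tuning remains open.

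## References

1. Hautus MLJ. Strong detectability and observers. *Linear Algebra Appl.* 1983; 50: 353–368.
2. Tranninger M, Niederwieser H, Seeber R, Horn M. Unknown input observer design for linear time-invariant systems – a unifying framework. arXiv:2111.14404, 2021.
3. Niederwieser H, Tranninger M, Seeber R, Reichhartinger M. Higher-order sliding mode observer design for linear time-invariant multivariable systems based on a new observer normal form. arXiv:2107.12846, 2021.
4. Sannuti P, Saberi A. Special coordinate basis for multivariable linear systems. *Int. J. Control* 1987; 45: 1655–1704.
5. Chen BM, Lin Z, Shamash Y. *Linear Systems Theory*. Birkhäuser, 2004.
6. Levant A. Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control* 2003; 76: 924–941.
7. Haimovich H, Seeber R, Aldana-López R, Gómez-Gutiérrez D. Differentiator for noisy sampled signals with best worst-case accuracy. arXiv:2106.05320, 2021.
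8. Seeber R, Haimovich H. Optimal robust exact differentiation via linear adaptive techniques. arXiv:2111.12638, 2021.
9. Seeber R, Haimovich H. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564, 2026.
10. Fridman L, Levant A, Davila J. Observation of linear systems with unknown inputs via high-order sliding-modes. *Int. J. Systems Science* 2007; 38: 773–791.
11. Levant A, Livne M. Uncertain disturbances' attenuation by homogeneous MIMO sliding mode control and its discretization. *IET Control Theory Appl.* 2015; 9: 515–525.
12. Hayakawa Y, Hosoe S, Ito M. On the limiting zeros of sampled multivariable systems. *Systems Control Lett.* 1983; 2: 292–300.
13. Commault C, Descusse J, Dion JM, Lafay JF, Malabre M. New decoupling invariants: the essential orders. *Int. J. Control* 1986; 44: 689–700.
14. Shapiro HS, Silverman RA. Alias-free sampling of random noise. *J. SIAM* 1960; 8: 225–248.
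15. Novak E. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
16. Karafyllis I, Kravaris C. From continuous-time design to sampled-data design of nonlinear observers. arXiv:0801.4824, 2008.
17. Vasiljevic LK, Khalil HK. Error bounds in differentiation of noisy signals by high-gain observers. *Systems Control Lett.* 2008; 57: 856–862.
18. Dress AWM, Wenzel W. Valuated matroids. *Adv. Math.* 1992; 93: 214–250.
19. Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix: Proof of Lemma 3

Rescale time so that $\tau=1$. Let $\xi(t)\in(0,2]$ be the time from $t$ to the first later sampling instant. This is a stationary Markov process. Given $\xi(t)$, the instants after $t$ are independent of those up to $t$.

The sum of eight gaps has a continuous density that is positive on $(8,16)$. Whatever the value of $\xi(0)$, the ninth instant after zero therefore has density at least some $c_0>0$ on $(12,13)$. An instant in that interval is the first one after time $12$, since all gaps are at least one. Hence the conditional law of $\xi(12)$ dominates $c_0$ times the uniform law on $(0,1)$.

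By Doeblin's coupling argument, the conditional law of $\xi(t+r)$ given $\xi(t)$ is within total variation distance $(1-c_0)^{\lfloor r/12\rfloor}$ of the stationary law. For $t'>t+2n+1$, take $r=t'-t-2n-1$. The conditional mean of $Z'$ given the instants up to $t$ then differs from $\mathbb EZ'$ by at most $2(1-c_0)^{\lfloor r/12\rfloor}$, which proves the claim. The case $t>t'+2n+1$ is symmetric, and in the remaining case boundedness suffices. ∎
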